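# Extrapolating a Whole Posterior from One Tempered Expectation: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi et al. (2025) showed that a posterior expectation is determined by the corresponding tempered expectations on any interval of inverse temperatures. We ask how much more of the posterior is determined. We consider models on $\mathbb R^d$ with a smooth, positive, bounded prior, and a log-likelihood that tends to $-\infty$ at infinity, has non-degenerate stationary points, and has local Sobolev smoothness $r>d/2+2$. For test functions of Sobolev smoothness $s$ there is a sharp threshold. If $r>s+(d+1)/2$, the tempered expectations of one bounded test function, the same for all models, determine both the prior and the posterior. If $r\le s+(d+1)/2$, no finite family suffices: two models can have identical tempered expectations and marginal likelihoods at every temperature, and almost mutually singular posteriors. We also treat $m\ge2$ optimally chosen bounded test functions observed with error $\epsilon$. Over a $C^q$ ball of compactly supported perturbations of a Gaussian log-likelihood, the minimax total variation error has order $\{m\log(1/\epsilon)/\log\log(1/\epsilon)\}^{-q/d}$ as $\epsilon\to0$ with $m$ fixed.

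## 1 Introduction

This paper concerns the information carried by *tempered expectations*. A prior $p_0$ and a likelihood $L$ define distributions $p_t\propto p_0L^t$, and each test function $f$ then defines a curve $t\mapsto\mathbb E_t[f]$. Xi et al. (2025) showed, under boundedness and tail conditions, that this curve is analytic on $[0,1]$. Any segment of it therefore determines the posterior expectation $\mathbb E_1[f]$. This underlies their regression method, ELATE, for post-processing sequential Monte Carlo output.

Those authors name the restriction to scalar quantities as the main limitation of their work, and raise the possibility of extrapolating distributions. Countably many curves certainly determine $p_1$, since countably many posterior expectations do. Any implementation, however, tracks finitely many. It is not obvious how far these can take us. A curve is an infinite-dimensional object, but it is a function of one variable, whereas the posterior is a function of $d$ variables.

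We settle this question for models whose prior is smooth, positive and bounded, and whose log-likelihood tends to $-\infty$ at infinity, has non-degenerate stationary points, and has Sobolev smoothness $r>d/2+2$. The number of test functions of smoothness $s$ that are needed is either one or infinite, and it changes at $r=s+(d+1)/2$. Above the threshold, we construct a single $f$ whose curve, on any interval, determines the prior and the posterior (Theorem 1). At and below the threshold, every finite family is defeated by two posteriors at total variation distance arbitrarily close to one (Theorem 2). When $d\ge2$, finitely many infinitely differentiable test functions fail even for strongly log-concave likelihoods (Theorem 3). Finally, we find the minimax rate for recovering a near-Gaussian likelihood's posterior from noisy curves, which is polylogarithmic in the noise level (Theorem 4).

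The closest uniqueness theorem that we know is due to Konstantopoulos and Yuan (2019). They prove that a positive, non-decreasing, right-analytic function is identified by the ratio of the Laplace transforms of two of its powers. In our language, the tempered mean identifies a suitably analytic monotone likelihood on a half-line, given a known flat prior. We use the same passage from a ratio to a convolution identity, but allow any dimension, any number of modes and an unknown prior. Chen and Zhou (2019) study Bayesian inversion of quantum thermal averages. Brown and Grabovsky (2024) obtain sharp power laws for extrapolating a value of a Laplace transform, which is the scalar counterpart of our noisy problem. Theorem 1 is modelled on the embedding theorem of Takens (1981), in which a generic scalar observable reveals the state of a dynamical system. Its mechanism comes from tomography, where a singularity is seen by the surfaces tangent to it (Quinto, 1993). To our knowledge, neither Theorem 1 nor the threshold has appeared before.

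Section 2 gives the setting and the results for exact data. Section 3 treats noisy data, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Theoretical Limits for Extrapolation of the Whole Posterior

A *model* is a pair $(p_0,\ell)$, where $p_0$ is a prior density on $\mathbb R^d$ and $\ell=\log L$ is bounded above. For $t\ge0$ we write

$$
p_t(x)=\frac{p_0(x)e^{t\ell(x)}}{Z_t},\qquad \mathbb E_t[f]=\int f(x)p_t(x)\,\mathrm dx .
$$

A tilde marks the corresponding objects for a second model. Total variation distance, denoted $\mathrm{TV}$, takes values in $[0,1]$.

**Standing Assumption 1.** *Every prior density is positive, bounded and infinitely differentiable.*

A simple case shows that tempered expectations can carry much more than their values at $t=1$.

**Example 1 (Unimodal likelihood on the line).** Let $d=1$, let the prior be known and have a finite mean, and suppose that each set $\{\ell\ge y\}$ is an interval. The functions $Z_t$ and $Z_t\mathbb E_t[x]$ are Laplace transforms. Inverting them gives the prior mass and first moment of each of these intervals. Sliding an interval of fixed positive mass to the right increases its first moment, so each interval is identified. The tempered mean and marginal likelihood thus determine the posterior. This is the simplest instance of Markov's moment problem (Krein and Nudelman, 1977).

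This argument spends one curve on each endpoint. It does not extend to an unknown number of modes, or to $d\ge2$, where a contour has infinitely many degrees of freedom. We work with a class that allows both. Here $H^r$ denotes the $L^2$ Sobolev space of real order $r$.

**Definition 1 (Regular models).** *For $r>d/2+2$, let $\mathcal M_r$ be the set of models such that $\ell\in H^r_{\mathrm{loc}}(\mathbb R^d)$, $\ell(x)\to-\infty$ as $|x|\to\infty$, and the Hessian of $\ell$ is non-singular at every stationary point.*

The restriction on $r$ ensures that $\ell\in C^2$.

**Definition 2 (Test functions).** *For $s\ge0$, let $\mathcal F_s$ be the completion of $C_c^\infty(\mathbb R^d)$ in the norm $\|f\|_{H^s}+\|f\|_\infty$.*

**Theorem 1 (One tempered expectation suffices).** *Let $s>3/2$. There is a dense $G_\delta$ set $\mathcal U\subset\mathcal F_s$ such that every $f\in\mathcal U$ has the following property. If $r>s+(d+1)/2$ and two models in $\mathcal M_r$ satisfy*

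$$
\mathbb E_t[f]=\tilde{\mathbb E}_t[f]
$$

*for all $t$ in a non-empty open subinterval of $(0,\infty)$, then $p_0=\tilde p_0$ and $\ell-\tilde\ell$ is constant. In particular, $p_1=\tilde p_1$. The same holds with $f+f_\star$ in place of $f$, for any $f_\star\in C^\infty$ that is integrable under both priors.*

The test function is chosen before the models, and neither the prior nor $Z_t$ is assumed known. Taking $f_\star(x)=x_1$ shows that, among priors with a finite mean, an arbitrarily small perturbation of one coordinate of the tempered mean encodes the whole posterior.

The set $\mathcal U$ has concrete members. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For a closed ball $B$ with centre $c$ and radius $\rho$, and for $0<h<\min\{1/2,\rho/3\}$, put

$$
\psi_{B,h}(x):=\zeta\Big(\frac{\rho-|x-c|}{h}\Big),\qquad a_h:=\frac{h^{s-1/2}}{\log(1/h)} . \tag{1}
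$$

Then $\sum_j a_{h_j}\psi_{B_j,h_j}\in\mathcal U$, provided that $(B_j)$ lists every ball with rational centre and radius infinitely often and $h_j\to0$ fast enough.

Informally, each blurred ball acts as a marker. A contour of $\ell$ that has moved a distance $h$ past tangency cuts off a cap of volume at least of order $h^{(d+1)/2}$. This leaves a trace in the data at the level where contact occurred, and a sufficiently smooth likelihood cannot imitate that trace. The proof is in Appendix A.2. The next result shows that the resulting exponent is exact.

**Theorem 2 (No finite family suffices at the threshold).** *Let $s>3/2$, $r=s+(d+1)/2$ and $\epsilon>0$. Fix a prior $p_0$ and any $p_0$-integrable functions $f_1,\dots,f_m\in H^s_{\mathrm{loc}}(\mathbb R^d)$. There are models $(p_0,\ell)$ and $(p_0,\tilde\ell)$ in $\mathcal M_r$ such that*

$$
Z_t=\tilde Z_t\quad\text{and}\quad\mathbb E_t[f_j]=\tilde{\mathbb E}_t[f_j]\qquad\text{for all }t\ge0,\ 1\le j\le m, \tag{2}
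$$

*and yet $\mathrm{TV}(p_1,\tilde p_1)>1-\epsilon$. Both models satisfy $\int p_0L^{-1}<\infty$. If the $f_j$ are infinitely differentiable, then so are $\ell$ and $\tilde\ell$.*

The proof is in Appendix A.3. The integrability statement means that both models meet the informative prior condition of Xi et al. (2025). Together, the two theorems give a dichotomy.

**Corollary 1 (Sharp threshold).** *Let $s\ge0$ and $r>d/2+2$. The least number of functions in $\mathcal F_s$ whose tempered expectations, on a given non-empty open subinterval of $(0,\infty)$, determine the posterior throughout $\mathcal M_r$ is one if $r>s+(d+1)/2$. Otherwise no finite number suffices.*

*Proof.* In the first case, apply Theorem 1 with an index $s'$ such that $\max\{s,3/2\}<s'<r-(d+1)/2$, and use $\mathcal F_{s'}\subset\mathcal F_s$. In the second case $s>3/2$ and $\mathcal M_{s+(d+1)/2}\subset\mathcal M_r$, so Theorem 2 applies. ∎

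The likelihoods in Theorem 2 are multimodal, which Example 1 shows to be necessary when $d=1$. In higher dimensions, smooth test functions such as moments also fail for strongly log-concave likelihoods.

**Theorem 3 (Failure near a Gaussian likelihood).** *Let $d\ge2$ and $\epsilon>0$. Fix a prior $p_0$ and $p_0$-integrable functions $f_1,\dots,f_m\in C^\infty(\mathbb R^d)$. There are smooth $\ell$ and $\tilde\ell$, each differing from $-|x|^2/2$ by a compactly supported function of $C^2$ norm less than $\epsilon$, such that (2) holds and $p_1\ne\tilde p_1$.*

The proof is in Appendix A.4.

**Remark 1 (Gradient data and thermodynamic integration).** Under (2), the two models also share all $t$-derivatives of the curves, and the curve $\mathbb E_t[\ell]=\partial_t\log Z_t$. The additional quantities on which ELATE regresses therefore do not resolve the ambiguity, even when they are known exactly.

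**Remark 2 (Roughness helps).** It is the smoothness of the likelihood *relative to the test function* that matters. For a fixed model class, requiring smoother test functions eventually destroys identifiability.

## 3 Reconstruction from Noisy Tempered Expectations

Tempered expectations are available only approximately in practice. To measure how much of Theorem 1 survives, we use a bounded class of models.

Fix a prior, an integer $q\ge2$ and a horizon $\tau\in(0,1]$, and let $Q=[0,1]^d$. Let $\mathcal B_q$ consist of the models with this prior and

$$
\ell(x)=-\tfrac12|x|^2+\eta(x),\qquad \eta\in C^\infty,\quad\operatorname{supp}\eta\subset Q,\quad\|\eta\|_{C^q}\le\frac1{2d}.
$$

Here $\|\cdot\|_{C^q}$ is the largest supremum norm of a partial derivative of order at most $q$. All these likelihoods are strongly log-concave.

A *method* chooses measurable test functions $f_1,\dots,f_m$ with $|f_j|\le1$, which may depend on $\epsilon$. It receives functions $\hat g_j$ satisfying

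$$
\sup_{0\le t\le\tau}|\hat g_j(t)-\mathbb E_t[f_j]|\le\epsilon ,
$$

and returns a probability distribution. Let $\mathcal E_m(\epsilon)$ be the infimum, over methods, of the worst-case total variation distance from $p_1$. The worst case is taken over $\mathcal B_q$ and over the admissible errors.

**Theorem 4 (Minimax rate).** *Let $\Lambda_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. There are constants $0<c<C$, depending only on $d,q,\tau$ and $p_0$, such that for every $m\ge2$ and all sufficiently small $\epsilon$ (depending also on $m$),*

$$
c\,(m\Lambda_\epsilon)^{-q/d}\le\mathcal E_m(\epsilon)\le C\,(m\Lambda_\epsilon)^{-q/d}.
$$

*The lower bound also holds for $m=1$.*

The proof is in Appendix A.5. The same argument shows that $m$ exact expectations at a single temperature leave an error of at least order $m^{-q/d}$. Tempering thus multiplies the effective number of test functions by a factor of order $\Lambda_\epsilon$, and by no more. The order is the same for extrapolation ($\tau<1$) as for smoothing ($\tau=1$).

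## 4 Discussion

For regular models, the determination property of Xi et al. (2025) extends from one posterior expectation to the entire prior and posterior. Corollary 1 identifies the smoothness at which this extension stops, and Theorem 4 measures its cost in precision for near-Gaussian likelihoods.

Our lower bounds concern methods whose information about the likelihood consists of finitely many tempered expectation curves. They do not constrain methods that use individual particles or evaluate the likelihood. They therefore support the suggestion of Xi et al. (2025) that distributions should be extrapolated from the samples themselves.

Two questions remain open. Genericity in Theorem 1 is in the sense of Baire, and we do not know whether a draw from a Matérn Gaussian process has the same property. We also do not know whether the threshold is unchanged for log-concave likelihoods when $d\ge2$, since Theorem 3 covers only infinitely differentiable test functions.

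## Appendix A Proofs

Appendix A.1 collects three technical lemmas, and Appendices A.2–A.5 prove Theorems 1–4 in turn.

Constants may change from line to line. We write $V_\#a$ for the image of the measure $a(x)\,\mathrm dx$ under $V$, $\hat\nu$ for a Fourier transform, and $\omega_d$ for the volume of the unit ball. We use standard facts about $H^\sigma_{\mathrm{loc}}$ for $\sigma>d/2$: it is an algebra, it is preserved by smooth functions of its elements, and it multiplies $H^i_{\mathrm{loc}}$ for $0\le i\le\sigma$, with the corresponding norm bounds.

### A.1 Technical Lemmas

#### A.1.1 Changes of Variable

**Lemma 1 (Sobolev inverse function theorem).** *Let $\sigma>d/2+1$. Let $\Phi$ be an $\mathbb R^d$-valued map of class $H^\sigma$ near $x_0\in\mathbb R^d$, with $D\Phi(x_0)$ invertible. Then its local inverse is of class $H^\sigma$. Composition with $\Phi$ or with its inverse is bounded in $H^\sigma$ on functions supported sufficiently near the relevant point.*

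*Proof.* Inci et al. (2013, Theorem 1.1, and Appendix B for non-integer $\sigma$) prove the following. The orientation-preserving $C^1$ diffeomorphisms $\Phi$ of $\mathbb R^d$ with $\Phi-\mathrm{id}\in H^\sigma$ form a group, and $a\mapsto a\circ\Phi$ is continuous on $H^\sigma$ for each of them.

After affine changes of variable, $x_0=0$ and $\Phi(x)=x+e(x)$, where $e\in C^1$, $e(0)=0$ and $De(0)=0$. Let $\chi\in C_c^\infty$ equal one near the origin. For small $\delta$, the derivative of $x+\chi(x/\delta)e(x)$ is within $1/2$ of the identity. This map therefore belongs to the group, and it agrees with $\Phi$ near the origin. ∎

#### A.1.2 The Law of the Log-Likelihood

Part (ii) of the next lemma is the usual stationary phase bound (Stein, 1993, Chapter VIII). We prove it because our phase has limited smoothness.

**Lemma 2 (Regularity of image measures).** *Let $V\in H^r_{\mathrm{loc}}(\mathbb R^d)$, with $r>d/2+2$, have only non-degenerate stationary points. Let $K$ be compact and let $k\ge r$ be an integer. There is $C$ such that the following hold for all smooth $a$ supported in $K$.*

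*(i) If $K$ contains no stationary point of $V$, then $V_\#a$ has a density with $\|V_\#a\|_{H^{r-1}(\mathbb R)}\le C\|a\|_{C^k}$.*

*(ii) In all cases, $|\widehat{V_\#a}(\xi)|\le C(1+|\xi|)^{-d/2}\|a\|_{C^k}$.*

*Proof.* (i) Using a partition of unity and relabelling coordinates, we may assume that $a$ is supported near a point at which $\partial_1V\ne0$. Let $\Psi$ be the local inverse of $x\mapsto(V(x),x_2,\dots,x_d)$. The density of $V_\#a$ is

$$
u\mapsto\int b(u,y)\,\mathrm dy,\qquad b:=(a\circ\Psi)\,|\det D\Psi| .
$$

Lemma 1 and the algebra property give $\|b\|_{H^{r-1}}\le C\|a\|_{C^k}$. The support of $b$ lies in a fixed compact set. By the Cauchy–Schwarz inequality, the squared $H^{r-1}$ norm of the density is therefore at most $C\int\|b(\cdot,y)\|^2_{H^{r-1}}\,\mathrm dy\le C\|b\|^2_{H^{r-1}}$.

(ii) Put $j=\lfloor d/2\rfloor+1$, so that $d/2<j<r-1$. Let $\Omega$ be a ball or annulus on which $|\nabla V|$ is bounded away from zero. Then $X=\nabla V/|\nabla V|^2\in H^j(\Omega)$. Integration by parts replaces $a$ by $(\mathrm i\xi)^{-1}\nabla\cdot(aX)$ in the integral below. Doing this $j$ times gives

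$$
\Big|\int ae^{-\mathrm i\xi V}\Big|\le C|\xi|^{-j}\|a\|_{H^j},\qquad a\in C_c^\infty(\Omega). \tag{3}
$$

The constant depends only on $\Omega$, a lower bound for $|\nabla V|$, and an upper bound for $\|\nabla V\|_{H^j(\Omega)}$.

It remains to treat a small neighbourhood of a stationary point, which we place at the origin. On $\Omega=\{1/2<|x|<2\}$, consider $V_\delta(x)=\delta^{-2}\{V(\delta x)-V(0)\}$ for small $\delta$. Non-degeneracy bounds $|\nabla V_\delta|$ below, and the first two derivatives of $V_\delta$ are bounded above, uniformly in $\delta$. For $3\le i\le j+1$, set $\lambda=d/(i-2)\ge2$. Then

$$
\|D^iV_\delta\|_{L^\lambda(\Omega)}=\|D^iV\|_{L^\lambda(\delta\Omega)} .
$$

The right side is bounded by Sobolev embedding, because $r-i>d/2-d/\lambda$. Hence (3) holds for $V_\delta$ with a uniform constant.

Now split $a$ by a smooth dyadic partition of unity. After rescaling, the piece at scale $\delta$ contributes at most

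$$
C\delta^d\min\{1,(\delta^2|\xi|)^{-j}\}\,\|a\|_{C^k}.
$$

Since $2j>d$, summing over dyadic $\delta$ proves the claim. ∎

#### A.1.3 Integrals over Balls

The next lemma is a form of the classical $L^2$ smoothing property of spherical means.

**Lemma 3 (Smoothing for almost every centre).** *Let $s>3/2$, $r=s+(d+1)/2$ and $w\in H^s_{\mathrm{loc}}(\mathbb R^d)$. Put $F_c(R)=\int_{|x-c|\le R}w(x)\,\mathrm dx$. For almost every $c$, we have $F_c\in H^r_{\mathrm{loc}}(0,\infty)$ and*

$$
A_c(R):=\frac{F_c'(R)}{d\,\omega_dR^{d-1}}\longrightarrow w(c)\qquad\text{as }R\downarrow0 .
$$

*Proof.* By multiplying by a sequence of cut-offs, we may assume that $w\in H^s(\mathbb R^d)$. The Fourier transform of $c\mapsto F_c(R)$ is $\hat w(\xi)R^db(R|\xi|)$, where $b(z)=(2\pi/z)^{d/2}J_{d/2}(z)$ and $J_{d/2}$ is a Bessel function. The function $b$ and each of its derivatives is $O((1+z)^{-(d+1)/2})$. So, for $\chi\in C_c^\infty(0,\infty)$,

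$$
\big\|R\mapsto\chi(R)R^db(R|\xi|)\big\|_{H^j}\le C(1+|\xi|)^{j-(d+1)/2}.
$$

This holds for integers $j\ge0$, and hence for $j=r$ by interpolation. Plancherel's theorem gives

$$
\int\|\chi F_c\|_{H^r}^2\,\mathrm dc\le C\|w\|_{H^s}^2 . \tag{4}
$$

The first claim follows by using countably many $\chi$.

The quantity $A_c(R)$ is the average of $w$ over a sphere. For smooth $w$, Jensen's inequality gives $\int\!\int_0^1|A_c'(R)|^2\,\mathrm dR\,\mathrm dc\le\|\nabla w\|_{L^2}^2$. By (4), this passes to general $w\in H^s$ on each range $\delta\le R\le1$, and so on $0<R\le1$. Thus $A_c$ has a limit at zero for almost every $c$. Lebesgue's differentiation theorem identifies the limit as $w(c)$. ∎

### A.2 Proof of Theorem 1

#### A.2.1 The Generic Set

Fix an integer $k>s+d+2$. For a rational ball $B$ and an integer $n\ge2$, let $\mathcal U_{B,n}$ be the set of $f\in\mathcal F_s$ that can be written as

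$$
f=\varphi+a_h\psi_{B,h}+e,\qquad\varphi\in C_c^\infty,\quad\|\varphi\|_{C^k}\le\log(1/h),\quad\|e\|_\infty<h^k, \tag{5}
$$

for some $h<1/n$ admissible in (1). This set is open.

For integers $j\ge1$, we have $\|\psi_{B,h}\|_{H^j}\le C_Bh^{1/2-j}$. Interpolation gives the same bound for $j=s$, so $a_h\psi_{B,h}\to0$ in $\mathcal F_s$ as $h\to0$. Every $\varphi\in C_c^\infty$ is therefore a limit of the elements $\varphi+a_h\psi_{B,h}$ of $\mathcal U_{B,n}$, and this set is dense. By Baire's theorem, $\mathcal U:=\bigcap_{B,n}\mathcal U_{B,n}$ is a dense $G_\delta$ set.

The series following (1) belongs to $\mathcal U$. Indeed, it satisfies (5) at each index $j$, with $\varphi$ the sum of the earlier terms and $e$ the sum of the later ones.

#### A.2.2 A Convolution Identity

Fix two models in $\mathcal M_r$. Lowering $r$ if necessary, we may assume that

$$
s+d+\tfrac12<\sigma:=r+\tfrac d2\le k .
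$$

Put $V=\max\ell-\ell$, $\mu_\varphi=V_\#(\varphi p_0)$ and $M(u)=\mu_1((-\infty,u])$, and define $\tilde V,\tilde\mu_\varphi,\tilde M$ likewise. The function $V$ has finitely many global minimisers, all non-degenerate. Taylor's theorem therefore gives a constant $\kappa>0$ such that

$$
M(u)=0\ \text{ for }u\le0,\qquad M(u)\sim\kappa u^{d/2}\ \text{ as }u\downarrow0. \tag{6}
$$

The same holds for $\tilde M$ with a constant $\tilde\kappa>0$.

For $\varphi$ integrable under both priors, let $N_\varphi$ be the distribution function of the signed measure $\mu_\varphi*\tilde\mu_1-\tilde\mu_\varphi*\mu_1$. Explicitly,

$$
N_\varphi(u)=\int\varphi(x)D(x,u)\,\mathrm dx,\qquad D(x,u):=p_0(x)\tilde M(u-V(x))-\tilde p_0(x)M(u-\tilde V(x)).
$$

This is linear in $\varphi$, and $|N_\varphi|\le2\|\varphi\|_\infty$.

The tempered expectation $\mathbb E_t[\varphi]$ is the ratio of the Laplace transforms of $\mu_\varphi$ and $\mu_1$. A finite signed measure on $[0,\infty)$ whose Laplace transform vanishes on an interval is zero. Cross-multiplying, the hypothesis of the theorem gives

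$$
N_{f+f_\star}\equiv0, \tag{7}
$$

where $f_\star=0$ for the first statement.

Let $\mathcal C=\{V(x)+\tilde V(y):\nabla V(x)=\nabla\tilde V(y)=0\}$. This set is locally finite. It contains all stationary values of $V$, since $0$ is a stationary value of $\tilde V$. Write $\Delta_\delta G(u)=G(u)-G(u-\delta)$.

**Lemma 4 (Smooth test functions).** *Let $J$ be a compact interval disjoint from $\mathcal C$. There are a closed ball $K$ and a constant $C$ such that*

$$
\|\Delta_\delta^kN_\varphi\|_{L^2(I)}\le C\delta^\sigma\|\varphi\|_{C^k(K)}
$$

*for every smooth $\varphi$ integrable under both priors, every $\delta>0$, and every interval $I$ with $I\cup(I-k\delta)\subset J$.*

*Proof.* By symmetry it suffices to treat $\mu_\varphi*\tilde\mu_1$. Choose $\chi\in C_c^\infty$ equal to one on $\{\min(V,\tilde V)\le\max J\}$, and a ball $K$ containing its support. On $(-\infty,\max J]$, the convolution agrees with $\nu*\tilde\nu$, where $\nu=V_\#(\chi\varphi p_0)$ and $\tilde\nu=\tilde V_\#(\chi\tilde p_0)$.

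Choose smooth cut-offs $\theta$ and $\tilde\theta$, equal to one near the stationary points in $K$ of $V$ and $\tilde V$ respectively. Take their supports so small that $V(\operatorname{supp}\theta)+\tilde V(\operatorname{supp}\tilde\theta)$ misses $J$. Inserting the factors $1-\theta$ and $\theta$ splits $\nu$ as $\nu'+\nu''$, and similarly $\tilde\nu=\tilde\nu'+\tilde\nu''$.

The distribution function of $\nu''*\tilde\nu''$ is constant on $J$, so it does not contribute. The remainder is $\varrho=\nu'*\tilde\nu+\nu''*\tilde\nu'$. In each term, Lemma 2(i) applies to one factor and Lemma 2(ii) to the other. Hence $\|\varrho\|_{H^{\sigma-1}}\le C\|\varphi\|_{C^k(K)}$.

If $G$ is the distribution function of $\varrho$, then $\Delta_\delta^kG$ has Fourier transform $(1-e^{-\mathrm i\delta\xi})^k\hat\varrho(\xi)/(\mathrm i\xi)$. Since $\sigma\le k$, we have $|1-e^{-\mathrm i\delta\xi}|^k\le2^k|\delta\xi|^\sigma$. Plancherel's theorem completes the proof. ∎

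#### A.2.3 Conclusion

We suppose that $(p_0,V)\ne(\tilde p_0,\tilde V)$ and derive a contradiction.

*Step 1: a region where $D$ has one sign.* After exchanging the models if necessary, there are a non-empty open set $O$ and constants $c_0,\eta>0$ such that, for $x\in O$,

$$
\begin{aligned}
D(x,u)&=0&&\text{if }u\le V(x),\\
D(x,u)&\ge c_0\,(u-V(x))^{d/2}&&\text{if }V(x)<u\le V(x)+\eta .
\end{aligned}\tag{8}
$$

Suppose first that $V\ne\tilde V$. We can arrange that $V+\eta<\tilde V$ on a bounded open set $O$. The second term of $D$ then vanishes in the stated range, and (6) gives (8).

Suppose instead that $V=\tilde V$ and $p_0\ne\tilde p_0$. Both priors integrate to one, so $\tilde\kappa p_0-\kappa\tilde p_0$ is not identically zero. We can arrange that it exceeds a positive constant on some $O$. By (6), uniformly on $O$,

$$
D(x,V(x)+v)=v^{d/2}\{\tilde\kappa p_0(x)-\kappa\tilde p_0(x)+o(1)\}\qquad\text{as }v\downarrow0,
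$$

which again gives (8).

*Step 2: the trace of one ball.* The function $V$ is not constant on any ball. We can therefore choose a closed rational ball $B\subset O$, and a compact interval $J$ disjoint from $\mathcal C$, with $V(B)$ in the interior of $J$. Let $c$ and $\rho$ be the centre and radius of $B$.

There is no stationary point of $V$ in $B$. Its minimum $u_B$ over $B$ is thus attained at a boundary point $x_B$, where $\nabla V$ is parallel to the inward unit normal $\mathbf n$. Consider the cylinder

$$
S_h=\{x_B+v\mathbf n+z:\ 2h\le v\le3h,\ z\perp\mathbf n,\ |z|^2\le\rho h\},
$$

whose volume is a positive constant times $h^{(d+1)/2}$. For $h<\rho/3$, its points satisfy

$$
|x-c|^2\le(\rho-2h)^2+\rho h\le(\rho-h)^2 .
$$

Hence $\psi:=\psi_{B,h}$ equals one on $S_h$. Taylor's theorem gives $V\le u_B+Ah$ on $S_h$, with $A>0$ independent of $h$.

Put $\delta=3Ah$ and $I_h=[u_B+2Ah,u_B+3Ah]$, and take $h$ small enough that $\delta\le\eta$. By (8), $N_\psi(u)=0$ for $u\le u_B$, so $\Delta_\delta^kN_\psi=N_\psi$ on $I_h$. For $u\in I_h$, (8) also shows that $D(\cdot,u)\ge0$ on $B$ and $D(\cdot,u)\ge c_0(Ah)^{d/2}$ on $S_h$. Thus $N_\psi\ge c_1h^{d+1/2}$ on $I_h$, and

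$$
\|\Delta_\delta^kN_\psi\|_{L^2(I_h)}\ge c_2h^{d+1}, \tag{9}
$$

with $c_1,c_2>0$ independent of $h$.

*Step 3: the trace cannot be cancelled.* Since $f\in\mathcal U$, the decomposition (5) holds for this ball along a sequence $h\to0$. By (7),

$$
a_hN_\psi=-N_{\varphi+f_\star}-N_e .
$$

Apply $\Delta_\delta^k$ and take norms in $L^2(I_h)$. Using (9), Lemma 4 and $|N_e|\le2h^k$, we obtain

$$
\frac{h^{s+d+1/2}}{\log(1/h)}\le C\big\{h^\sigma\log(1/h)+h^k\big\}.
$$

This fails for small $h$, because $k\ge\sigma>s+d+1/2$. ∎

### A.3 Proof of Theorem 2

We construct $V=-\ell$ and $\tilde V=-\tilde\ell$ with finitely many spherical wells. Two large wells exchange roles between the models, and several small wells absorb the resulting discrepancy.

*Step 1: centres and profiles.* Let the components of $w:\mathbb R^d\to\mathbb R^n$ be a basis for the span of $p_0,f_1p_0,\dots,f_mp_0$, modulo equality almost everywhere. To prove (2), it suffices to arrange that $V_\#w=\tilde V_\#w$.

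Call a point *good* if Lemma 3 holds there for every component of $w$. By linear independence, there are good points $c_1,\dots,c_n$ for which the matrix $W=[w(c_1),\dots,w(c_n)]$ is invertible.

Fix $\delta\in(0,1/2)$ and put $T=2+\log(1/\delta)$. Choose functions $\alpha,\beta:[0,T+1]\to[0,2]$ with the following properties:

- They are smooth with positive derivative on $(0,T+1]$, and are multiples of $u^{d/2}$ near zero.
- They coincide outside a compact interval $I\subset(0,T+1)$.
- They satisfy $\alpha(1)=1$, $\beta(T)=\delta$ and $\alpha(T+1)=\beta(T+1)=2$.

Also put $\gamma(u)=\delta\{u/(T+1)\}^{d/2}$.

Let $\eta>0$. The unit ball contains uncountably many good points. Two of them, $c_+$ and $c_-$, distinct from each other and from the $c_i$, therefore satisfy $|w(c_+)-w(c_-)|<\eta$.

For $\rho>0$ and $i\in\{+,-,1,\dots,n\}$, let $B_i(v)$ be the closed ball with centre $c_i$ and radius $\rho v^{1/d}$, and set

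$$
G_i(v)=\frac1{\omega_d\rho^d}\int_{B_i(v)}w .
$$

By Lemma 3, $G_i\in H^r_{\mathrm{loc}}(0,\infty)$, and so $G_i\in C^2$ because $r>5/2$. The same lemma shows that $G_i'\to w(c_i)$ uniformly on $(0,2]$ as $\rho\to0$. We will choose $\eta$ small and then $\rho$ small. In particular, the balls $B_i(3)$ will be disjoint.

*Step 2: matching every level.* We seek $\tilde\gamma=(\tilde\gamma_1,\dots,\tilde\gamma_n)$ such that, for $0\le u\le T+1$,

$$
G_+(\alpha)+G_-(\beta)+\sum_{i=1}^nG_i(\gamma)=G_+(\beta)+G_-(\alpha)+\sum_{i=1}^nG_i(\tilde\gamma_i). \tag{10}
$$

Define $\Gamma(v)=\sum_{i=1}^nG_i(v_i)$ for $v\in(0,1)^n$, and let $\mathbf 1=(1,\dots,1)$. For $u>0$, equation (10) reads $\Gamma(\tilde\gamma)=y$, where

$$
y:=\Gamma(\gamma\mathbf 1)+e,\qquad e:=(G_+-G_-)(\alpha)-(G_+-G_-)(\beta).
$$

The function $e$ vanishes outside $I$. For all sufficiently small $\rho$ we have $\|e\|_{C^1}\le C_\delta\eta$.

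As $\rho\to0$, $D\Gamma\to W$ uniformly. Once $\|W^{-1}D\Gamma-\mathrm{Id}\|\le1/2$, the map $\Gamma$ is a $C^2$ diffeomorphism onto its image. The set $\gamma(I)$ is a compact subset of $(0,1)$. For small $\eta$, the contraction mapping theorem therefore gives a solution with $|\tilde\gamma-\gamma\mathbf 1|\le2|W^{-1}e|$. It is $C^2$ on $(0,T+1]$ and equals $\gamma\mathbf 1$ outside $I$. Its derivative is

$$
\tilde\gamma'=D\Gamma(\tilde\gamma)^{-1}y'=D\Gamma(\tilde\gamma)^{-1}\{D\Gamma(\gamma\mathbf 1)\mathbf 1\gamma'+e'\}. \tag{11}
$$

For $\eta$ and then $\rho$ small enough, this is uniformly close to $\gamma'\mathbf 1$ on $I$. Thus each $\tilde\gamma_i$ has positive derivative on $(0,T+1]$ and maps $[0,T+1]$ onto $[0,\delta]$.

We claim that $\tilde\gamma\in H^r_{\mathrm{loc}}(0,T+1)$. We know that $y\in H^r_{\mathrm{loc}}$ and $\tilde\gamma\in H^2_{\mathrm{loc}}$. Suppose that $\tilde\gamma\in H^\sigma_{\mathrm{loc}}$ for some $\sigma\ge2$, and let $\sigma'=\min\{\sigma,r-1\}>3/2$. Lemma 1 in dimension one shows that each column $G_i'\circ\tilde\gamma_i$ of $D\Gamma(\tilde\gamma)$ lies in $H^{\sigma'}_{\mathrm{loc}}$. By (11), $\tilde\gamma\in H^{\sigma'+1}_{\mathrm{loc}}$. Iterating proves the claim. Lemma 1 then shows that each inverse $\tilde\gamma_i^{-1}$ lies in $H^r_{\mathrm{loc}}(0,\delta)$.

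*Step 3: the two likelihoods.* Let $\Omega=B_+(2)\cup B_-(2)\cup\bigcup_{i=1}^nB_i(\delta)$. Define $V$ and $\tilde V$ on $\Omega$ by their sublevel sets, for $0\le u\le T+1$:

$$
\begin{aligned}
\{V\le u\}&=B_+(\alpha(u))\cup B_-(\beta(u))\cup\textstyle\bigcup_{i=1}^nB_i(\gamma(u)),\\
\{\tilde V\le u\}&=B_+(\beta(u))\cup B_-(\alpha(u))\cup\textstyle\bigcup_{i=1}^nB_i(\tilde\gamma_i(u)).
\end{aligned}
$$

Near each centre, both functions are positive multiples of $|x-c_i|^2$, and they have no other stationary points. The function $V$ is smooth. Step 2 and polar coordinates show that $\tilde V$ is locally of class $H^r$. The two functions coincide near $\partial\Omega$.

We extend both by the same smooth function outside $\Omega$. First continue each radial profile monotonically, so that it reaches a large constant within a thin collar, and use that constant outside the collars. Then add a non-negative smooth radial function that vanishes on a large ball and has positive radial derivative far away. Let it tend to infinity so slowly that $\int p_0e^V<\infty$. If the collars are thin enough and the constant is large enough, then

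$$
\int_{\Omega^c}p_0e^{-V}<\delta\rho^d . \tag{12}
$$

The stationary points outside $\Omega$ form a compact set $S$ disjoint from $\Omega$. Take $\chi\in C_c^\infty(\Omega^c)$ equal to one near $S$, and add $\chi(x)\langle a,x\rangle$ to both functions. For small $a$, (12) persists and all stationary points outside $\Omega$ lie in the interior of $\{\chi=1\}$. By Sard's theorem we may choose $-a$ to be a regular value of $\nabla V$, and then all of them are non-degenerate. Both models now belong to $\mathcal M_r$.

By (10), the restriction of $w\,\mathrm dx$ to $\Omega$ has the same image under $V$ and $\tilde V$. Outside $\Omega$ the functions coincide. This proves (2). If the $f_j$ are smooth, then so are the $G_i$, $\tilde\gamma$ and $\tilde V$.

*Step 4: separation.* The prior is bounded above, and is bounded below on a fixed neighbourhood of the unit ball. Since $V\le1$ on $B_+(1)$, the measure $p_0e^{-V}\mathrm dx$ gives $B_+(2)$ mass at least a positive constant times $\rho^d$.

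The same measure gives $B_-(2)$ mass at most $C(\delta+2e^{-T})\rho^d$, and the small wells total mass at most $Cn\delta\rho^d$. Together with (12), this shows that $p_1$ gives $B_+(2)$ probability at least $1-C\delta$, where $C$ does not depend on $\delta$. Likewise, $\tilde p_1$ gives $B_-(2)$ probability at least $1-C\delta$. These balls are disjoint, so it suffices to take $\delta$ small. ∎

### A.4 Proof of Theorem 3

Since $d\ge2$, there are linearly independent smooth functions $Y_1,\dots,Y_{m+2}$ on the unit sphere. For $u\in(1/2,3/2)$ and small $a\in\mathbb R^{m+2}$, let $K(u,a)$ be the star-shaped set with radial function $\sqrt{2u}+\sum_ia_iY_i$. Define the smooth map

$$
\Phi(u,a)=\Big(u,\ \int_{K(u,a)}(1,f_1,\dots,f_m)\,p_0\Big)\in\mathbb R^{m+2}.
$$

Choose $(u^*,a^*)$ to maximise the rank of $D\Phi$ on $\{|u-1|<1/4,\ |a|<\delta\}$. The rank is constant near this point, and it is less than the dimension $m+3$ of the domain. Hence there is a smooth, nowhere-vanishing vector field $X$ near $(u^*,a^*)$ with $D\Phi\,X=0$. Its flow preserves $\Phi$, and in particular preserves $u$.

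Fix $\chi\in C_c^\infty(1/2,3/2)$ equal to one on $[3/4,5/4]$, and put $a(u)=\chi(u)a^*$. Let $\beta$ be a smooth bump supported close to $u^*$, with $\beta(u^*)=1$. Define $(u,\tilde a(u))$ by following $X$ from $(u,a(u))$ for time $\eta\beta(u)$. Then $\Phi(u,a(u))=\Phi(u,\tilde a(u))$ for all $u$.

For $\delta$ and then $\eta>0$ sufficiently small, both curves are arbitrarily small in $C^2$, and $a(u^*)\ne\tilde a(u^*)$. The two radial functions then have positive derivative in $u$. By the inverse function theorem, $K(u,a(u))$ and $K(u,\tilde a(u))$ are the sublevel sets of smooth functions $V$ and $\tilde V$. These equal $|x|^2/2$ outside a compact annulus and are arbitrarily close to it in $C^2$.

Take $\ell=-V$ and $\tilde\ell=-\tilde V$. Equality of the integrals over all sublevel sets gives (2). The functions $V$ and $\tilde V$ agree near the origin but not everywhere, so $p_1\ne\tilde p_1$. ∎

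### A.5 Proof of Theorem 4

Throughout $\mathcal B_q$, we have $|\ell|\le d$ on $Q$, and $Z_t$ is bounded above and below uniformly for $t\in[0,1]$. Constants in this section do not depend on $m$ or $\epsilon$.

#### A.5.1 Lower Bound

We use an antipodal argument, as in DeVore et al. (1989), with the parametrisation of Hobby and Rice (1965).

Put $n=\lceil2\Lambda_\epsilon\rceil$ and $M=(m+1)n$. Divide $Q$ into $P$ congruent cubes of side $b$, where $2M\le P\le2^{d+1}M$. In the $i$th cube place a copy $\phi_i$ of a fixed smooth bump, rescaled to width $b$ and height $c_0b^q$. Choose $c_0$ so that $\sum_ia_i\phi_i$ is an admissible perturbation whenever all $|a_i|\le1$.

For $z$ in the unit sphere of $\mathbb R^{M+1}$, cut $[0,P]$ into consecutive intervals of lengths $Pz_0^2,\dots,Pz_M^2$. Let $\sigma_z$ equal $\operatorname{sign}z_j$ on the $j$th interval, and set

$$
a_i(z)=\int_{i-1}^i\sigma_z,\qquad\eta_z=\sum_{i=1}^Pa_i(z)\phi_i,\qquad\ell_z=-\tfrac12|x|^2+\eta_z .
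$$

The coefficients are continuous and odd in $z$. There are at most $M$ cuts, so at least $P/2$ coefficients equal $\pm1$. Hence $\|\eta_z\|_{L^1}\ge cb^q$.

Put $f_0=1$. By the Borsuk–Ulam theorem, there is $z$ for which the $M$ numbers

$$
\int_Qf_j\,\ell_z^{\,i}\,p_0,\qquad0\le j\le m,\quad1\le i\le n,
$$

are unchanged when $z$ is replaced by $-z$. Expanding the exponential gives, for $t\in[0,1]$ and $0\le j\le m$,

$$
\Big|\int f_j\,(e^{t\ell_z}-e^{t\ell_{-z}})\,p_0\Big|\le2\sum_{i>n}\frac{d^i}{i!}=o(\epsilon),
$$

because $\log n!\sim2\log(1/\epsilon)$. The normalising constants and tempered expectations of the two models thus differ by $o(\epsilon)$, so the same data are admissible for both. Their posteriors are at distance at least

$$
c\|\eta_z\|_{L^1}-o(\epsilon)\ge c'(m\Lambda_\epsilon)^{-q/d}.
$$

Every method errs by at least half of this on one of them.

For the single-temperature bound stated after Theorem 4, take $M=m$ and apply the Borsuk–Ulam theorem directly to the $m$ expectations.

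#### A.5.2 Upper Bound

Put $n=\lfloor\kappa\Lambda_\epsilon\rfloor$, where $\kappa^{-1}=2(d+1)(3+q/d)$. Take a regular grid in $Q$ with at most $(m-1)n$ points and mesh $b\asymp(m\Lambda_\epsilon)^{-1/d}$. Divide it into $m-1$ groups of at most $n$ points.

Let $\rho=\epsilon^{1/(d+1)}$, and let $p_*>0$ be the minimum of $p_0$ within distance one of $Q$. To a group $\{x_i\}$ assign the test function

$$
f(x)=\frac{p_*}{p_0(x)}\sum_i2^{-i}\,\mathbb 1\{|x-x_i|\le\rho\},
$$

which is bounded by one. The last test function is the indicator of $Q^c$. The method returns the posterior of any model in $\mathcal B_q$ that is consistent with the data.

Consider two consistent models. The quantity $Z_t\mathbb E_t[\mathbb 1_{Q^c}]$ is the same for both and is bounded away from zero, so $|Z_t-\tilde Z_t|\le C\epsilon$. It follows that $|\int f(e^{t\ell}-e^{t\tilde\ell})p_0|\le C\epsilon$ for each group. Dividing by $p_*\omega_d\rho^d$ and using the uniform local Lipschitz bound on $e^{t\ell}$ and $e^{t\tilde\ell}$, we obtain

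$$
\Big|\sum_i2^{-i}\big(e^{t\ell(x_i)}-e^{t\tilde\ell(x_i)}\big)\Big|\le C(\epsilon\rho^{-d}+\rho)\le C\rho,\qquad0\le t\le\tau. \tag{13}
$$

We now compare moments by interpolating a step function, as in Wu and Yang (2020). Put $z_i=e^{\tau\ell(x_i)/(2n)}$, and define $\tilde z_i$ likewise. These points lie in $[e^{-d},e^d]$. By (13), the moments of orders $0,\dots,2n$ of

$$
\nu=\sum_i2^{-i}(\delta_{z_i}-\delta_{\tilde z_i})
$$

are at most $C\rho$ in absolute value.

Suppose that $\Delta:=\max_i|\ell(x_i)-\tilde\ell(x_i)|>0$. For a maximising index, $|z_i-\tilde z_i|\ge c\Delta/n$. There are at most $2n$ points in all, so between these two there is a gap of length $\gamma\ge c\Delta/n^2$ between consecutive points. Let $H$ equal one to the left of this gap and zero to the right. Then $\int H\,\mathrm d\nu=\sum_i\varsigma_i2^{-i}$, where the $\varsigma_i\in\{0,\pm1\}$ are not all zero. Hence $|\int H\,\mathrm d\nu|\ge2^{-n}$.

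List the distinct points in increasing order. A divided difference of $H$ of positive order at consecutive points vanishes unless those points straddle the gap. If they do, the denominator in its defining recursion is at least $\gamma$. By induction, such differences of order $j$ are bounded by $(2/\gamma)^j$. Newton's formula therefore gives a polynomial of degree less than $2n$ that agrees with $H$ at all the points, and whose coefficients have absolute sum at most $(C/\gamma)^{2n}$. Integrating it against $\nu$ gives

$$
2^{-n}\le C\rho\,(Cn^2/\Delta)^{2n}.
$$

By the choice of $\kappa$, it follows that

$$
\Delta\le Cn^2\rho^{1/(2n)}\le C\{\log(1/\epsilon)\}^{-1-q/d}\le b^q
$$

for all sufficiently small $\epsilon$.

This holds for every group, so $|\ell-\tilde\ell|\le b^q$ on the whole grid. Tensor-product interpolation on blocks of $q^d$ grid points has a bounded Lebesgue constant and reproduces polynomials of degree less than $q$. Since $\|\ell-\tilde\ell\|_{C^q}\le1$, we conclude that $\|\ell-\tilde\ell\|_\infty\le Cb^q$. Therefore $\mathrm{TV}(p_1,\tilde p_1)\le C(m\Lambda_\epsilon)^{-q/d}$. ∎
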